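# Limits on the scalability of the learning-based distributed observer in knowledge-based leader-following networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning-based distributed observer of Wang, Meng, Zhang and Lewis recovers the state and parameters of a persistently exciting nonlinear leader over undirected networks. We prove two lower bounds on the price of this learning, for leaders that move on a stable limit cycle. The first concerns a Van der Pol leader, identically tuned followers, and any normalized damping outside a discrete set. As the smallest eigenvalue $\lambda_1$ of the grounded Laplacian tends to zero, the local convergence rate is $O(\lambda_1^3)$. On a path of $N$ followers the time constant is therefore at least of order $N^6$, compared with $N^2$ when the parameters are known. The second concerns a cubic leader for which learning itself destabilizes synchronization. For any fixed tuning and almost every initial condition with positive gains and bounded entries, the accumulated squared error per follower on a long path has exact order $N^6$. No one-sided Lipschitz leader gives a larger order on any graph.

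## 1. Introduction

In a knowledge-based leader-following network, the followers must learn the leader's parameters from their neighbors' signals (Wang and Slotine, 2006). For linear leaders this can be done by adaptive distributed observers (Wang and Huang, 2019), and exponential convergence is known even on directed graphs (Wang, Zhang, and Chen, 2023). Wang, Meng, Zhang, and Lewis (2024) treated linearly parameterized nonlinear leaders, with the Van der Pol oscillator as their main example. Their observer combines a gradient learning law with an adaptive coupling gain. It uses no eigenvalue of the graph, and they describe it as scalable for that reason.

Their convergence theorem is qualitative, and it is natural to ask for a rate. There is an obvious target. Followers that know the parameters of a leader on an exponentially stable limit cycle synchronize locally with any positive gain, at a rate proportional to the smallest eigenvalue $\lambda_1$ of the grounded Laplacian. One might expect persistent excitation to give the same order when the parameters are learned.

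Several related limitations are known. High-order linear consensus with fixed gains loses stability as $\lambda_1\to0$ (Tegling, Bamieh, and Sandberg, 2023). Slow adaptation can be unstable without a positive realness condition (Riedle and Kokotović, 1985). Identification by synchronization can fail for dependent regressors (Lin and Ma, 2007), and adaptive systems can converge slowly from large initial errors (Jenkins, Annaswamy, Lavretsky, and Gibson, 2018). In our setting the model is exact, the regressor is persistently exciting, the gains adapt, and the initial errors may be arbitrarily small. We know of no earlier lower bound on the network dependence of this observer.

This paper makes two contributions. In both, the leader moves on its limit cycle.

1. For the Van der Pol leader with identically tuned followers, the local rate is $O(\lambda_1^3)$, provided that the normalized damping avoids a discrete set (Theorem 1). The cause is a pair of exact cancellations between this oscillator and the gradient law. A weaker bound holds for every damping.
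2. For an explicit cubic leader and an open set of its parameters, learning makes synchronization unstable until the gains are large. On a long path, with fixed tuning and bounded initial data, almost every solution accumulates a squared error of order $N^6$ per follower after a time of order $N^6$ (Theorem 3). This order of error is the worst possible among one-sided Lipschitz leaders (Theorem 2).

Section 2 states the problem. Sections 3 and 4 prove the two results, Section 5 evaluates them on particular networks, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, $\mathrm{col}$ stacks vectors, and $\mathbf 1_N=\mathrm{col}(1,\dots,1)$. The mean of a periodic function $f$ is $\langle f\rangle$. "Almost every" refers to Lebesgue measure.

## 2. Preliminaries and problem formulation

### 2.1. Graph theory

Nodes $1,\dots,N$ are followers and node $N+1$ is the leader. Links have unit weight, links between followers are undirected, and every follower can be reached from the leader. Let $\bar{\mathcal N}_i$ be the neighbor set of follower $i$, and let $H$ be the Laplacian with the leader's row and column removed. With $x_{N+1}=y_{N+1}=0$,
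$$x^THy=\sum_{\text{links }\{i,j\}}(x_i-x_j)(y_i-y_j).\tag{1}$$
Let $\lambda_1>0$ be the smallest eigenvalue of $H$, and put $h=\mathbf 1_N^TH^{-1}\mathbf 1_N/N$. If $n_0$ followers are linked to the leader, then
$$N/n_0\le h\le 1/\lambda_1\le N^2.\tag{2}$$
The first inequality is Cauchy–Schwarz, since $\mathbf 1_N^TH\mathbf 1_N=n_0$. The last follows from $x_i^2\le Nx^THx$, which is obtained along a path from the leader to $i$.

### 2.2. Problem formulation

The leader is a bounded solution of
$$\dot v=p(v,\omega)=\phi(v)\omega,\qquad v\in\mathbb R^m,\quad\omega\in\mathbb R^l,$$
where the smooth regressor $\phi$ is known and $\omega$ is unknown. The observer of Wang et al. (2024) is
$$\begin{aligned}
\dot{\hat v}_i&=\phi(\hat v_i)\hat\omega_i+\hat\kappa_i\rho_i(z_i)z_i,&
\dot{\hat\omega}_i&=\mu\phi^T(\hat v_i)z_i,\\
\dot{\hat\kappa}_i&=\rho_i(z_i)\|z_i\|^2,&
z_i&=\sum\nolimits_{j\in\bar{\mathcal N}_i}(\hat v_j-\hat v_i),
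\end{aligned}\tag{3}$$
with $\hat v_{N+1}=v$, $\mu>0$, and smooth functions $\rho_i\ge1$. Throughout, $\hat\kappa_i(0)>0$. Write $\tilde v_i=\hat v_i-v$ and $\tilde\omega_i=\hat\omega_i-\omega$, and drop the index for stacked vectors. Then $z=-(H\otimes I_m)\tilde v$.

**Definition 1.** Fix the graph, the leader's trajectory, the tuning and $\hat\kappa(0)$. The observer has *local rate* $r>0$ with *overshoot* $M$ if
$$\|\mathrm{col}(\tilde v(t),\tilde\omega(t))\|\le M\exp(-rt)\,\|\mathrm{col}(\tilde v(0),\tilde\omega(0))\|,\qquad t\ge0,\tag{4}$$
for all sufficiently small initial errors. The *accumulated error* of a solution after time $T$ is
$$J(T)=\frac1N\int_T^\infty\|\tilde v(t)\|^2dt.$$

**Problem 1.** Determine how the network limits $r$ and $J$ when the leader moves on an exponentially stable limit cycle with a persistently exciting regressor.

Every point $(\tilde v,\tilde\omega,\hat\kappa)=(0,0,\kappa)$ is an equilibrium of the error system. Put $K=\mathrm{diag}(\kappa_i\rho_i(0))$ and $A(t)=\partial_vp(v(t),\omega)$, and abbreviate $\phi(v(t))$ to $\phi$. In the linearization, the variation of $\hat\kappa$ is constant and decoupled. The variations $\mathbf e$ and $\boldsymbol\theta$ of $\tilde v$ and $\tilde\omega$ satisfy
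$$\begin{aligned}
\dot{\mathbf e}&=(I_N\otimes A-KH\otimes I_m)\mathbf e+(I_N\otimes\phi)\boldsymbol\theta,\\
\dot{\boldsymbol\theta}&=-\mu(H\otimes\phi^T)\mathbf e.
\end{aligned}\tag{5}$$

**Remark 1.** Our benchmark is (3) with the learning law replaced by $\hat\omega_i\equiv\omega$. On an exponentially stable limit cycle, the transition matrix $\Phi(t,s)$ of $A$ is bounded for $t\ge s$. The linearization at $\kappa=\hat\kappa(0)$ has transition matrix $\exp(-KH(t-s))\otimes\Phi(t,s)$. The neglected terms are $O(\|\tilde v\|^2+\|\hat\kappa-\kappa\|\|\tilde v\|)$, and $\dot{\hat\kappa}=O(\|\tilde v\|^2)$. By Gronwall's inequality, every positive $r<\lambda_{\min}(KH)$ is a local rate. In particular, $J(0)$ tends to zero with the initial error.

We use two classical results.

**Lemma 1** (see Perko, 2001; Zhang, Ding, Huang, and Dong, 1992). *For every $\varepsilon>0$, the equation*
$$x''+x=\varepsilon(1-x^2)x'\tag{6}$$
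*has exactly one nonconstant periodic orbit, which is hyperbolic and attracting. Normalize it by $x(0)>0$ and $x'(0)=0$. As $\varepsilon\to0$, $x(0)\to2$ and the period tends to $2\pi$.*

By hyperbolicity and the implicit function theorem, $x(0)$ and the period are real analytic in $\varepsilon\in(0,\infty)$.

**Lemma 2** (Shub, 1987, Theorem III.7). *Let a $C^1$ local diffeomorphism of $\mathbb R^n$ have a fixed point at which its derivative has an eigenvalue of modulus greater than one. Then the fixed point has a neighborhood $\mathcal U$ such that all points whose forward orbits stay in $\mathcal U$ lie in a $C^1$ embedded disc of dimension less than $n$.*

## 3. Convergence rate for a Van der Pol leader

In this section $\omega=\mathrm{col}(a,b,c)$ with $a,b,c>0$, and
$$\phi(v)=\begin{bmatrix}v_2&0&0\\0&-v_1&(1-v_1^2)v_2\end{bmatrix},\qquad
A=\begin{bmatrix}0&a\\-b-2cv_1v_2&c(1-v_1^2)\end{bmatrix}.\tag{7}$$
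The leader moves on its limit cycle, of period $P$. Its regressor is persistently exciting (Wang et al., 2024, Example 1). In the time $\tau=\sqrt{ab}\,t$, the function $x=v_1$ solves (6) with normalized damping $\varepsilon=c/\sqrt{ab}$.

The followers are identically tuned, meaning that $\rho_i=\rho$ and $\hat\kappa_i(0)=\kappa_0$. Put $k=\kappa_0\rho(0)$. As in Pecora and Carroll (1998), system (5) splits into one system for each eigenvalue $\lambda$ of $H$:
$$\dot e=(A-k\lambda I_2)e+\phi\theta,\qquad\dot\theta=-\mu\lambda\phi^Te,\tag{8}$$
where $e=\mathrm{col}(e_1,e_2)$ and $\theta=\mathrm{col}(\theta_a,\theta_b,\theta_c)$.

### 3.1. Two cancellations

**Lemma 3.** *Let $e^0=\mathrm{col}(0,v_2)$ and $\theta^0=\mathrm{col}(-a,b,0)$.*

1. *We have $\dot e^0=Ae^0+\phi\theta^0$ and $\langle\phi^Te^0\rangle=0$.*
2. *Along every solution of (8), the function*
$$Y=\theta_b-\theta_a-\frac{\mu\lambda}{a}v_1e_1+\frac{\mu\lambda}{2a^2}v_1^2\theta_a$$
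*satisfies*
$$\dot Y=\frac{\mu\lambda^2}{a}\Big(kv_1-\frac{\mu}{2a}v_1^2v_2\Big)e_1.\tag{9}$$

*Proof:* **1):** The differential equation follows from (7). Also $\phi^Te^0=\mathrm{col}(0,-v_1v_2,(1-v_1^2)v_2^2)$. This has mean zero because
$$\frac{d}{dt}v_1^2=2av_1v_2,\qquad\frac{d}{dt}(bv_1^2+av_2^2)=2ac(1-v_1^2)v_2^2.$$

**2):** From (8),
$$\begin{aligned}
\tfrac{d}{dt}(\theta_b-\theta_a)&=\mu\lambda(v_1e_2+v_2e_1),\\
\tfrac{d}{dt}(v_1e_1)&=a(v_1e_2+v_2e_1)+v_1v_2\theta_a-k\lambda v_1e_1,\\
\tfrac{d}{dt}(v_1^2\theta_a)&=2av_1v_2\theta_a-\mu\lambda v_1^2v_2e_1.
\end{aligned}\tag{10}$$
In $\dot Y$, the terms of first order in $\lambda$ cancel, which leaves (9). □

Part 1 says that a follower may reproduce the oscillation with a wrong scale in its second coordinate, and the learning law does not notice this on average. Part 2 says that $Y$ changes only at order $\lambda^2$, and only through the error in the first coordinate. That error is zero for $e^0$, which will give a third factor of $\lambda$. To prove this, we first show that $e^0$ is the only unnoticed direction.

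### 3.2. Convergence analysis

**Lemma 4.** *There is a set $\mathcal D\subset(0,\infty)$, with finitely many points in each bounded interval, such that the following holds for $\varepsilon\notin\mathcal D$. Let $e$ be $P$-periodic, let $\theta\in\mathbb R^3$ and $d\in\mathbb R$ be constant, and suppose that*
$$\dot e=Ae+\phi\theta-d\,e^0,\qquad\langle\phi^Te\rangle=0.$$
*If $d=0$ or $\langle v_1e_1\rangle=0$, then $d=0$ and $(e,\theta)$ is a multiple of $(e^0,\theta^0)$.*

*Proof:* By Lemma 3, we may subtract a multiple of $(e^0,\theta^0)$ and assume that $\theta_a=0$. Then $e_2=\dot e_1/a$. Put $\xi=e_1$, $\beta=\theta_b/b$, $\gamma=\theta_c/\sqrt{ab}$ and $\delta=d/c$. In the time $\tau$, shifted as in Lemma 1,
$$\xi''+\xi-\varepsilon[(1-x^2)\xi]'=-\beta x+\gamma(1-x^2)x'-\varepsilon\delta x',\tag{11}$$
$$\langle x'\xi\rangle=0,\qquad\langle(1-x^2)x'\xi'\rangle=0.\tag{12}$$
We must show that $X=(\xi(0),\xi'(0),\beta,\gamma,\delta)$ is zero.

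Periodicity and (12) give four homogeneous linear equations for $X$. The fifth is either $\delta=0$ or $\langle x\xi\rangle=0$. In both cases the determinant is real analytic in $\varepsilon\in(0,\infty)$. Let $\mathcal D$ be the union of the two zero sets. It suffices to show that neither determinant vanishes for small $\varepsilon>0$.

We need two consequences of (11) and (12). By (6) and (12),
$$\langle x'(\xi''+\xi)\rangle=-\langle(x''+x)\xi'\rangle=0.$$
Also $\langle xx'\rangle=\langle(1-x^2)x'^2\rangle=0$. Multiplying (11) by $x'$, averaging, and dividing by $\varepsilon$ therefore gives
$$2\langle xx'^2\xi\rangle=-\delta\langle x'^2\rangle.\tag{13}$$
If we multiply by $\xi'$ instead, the terms in $\beta$ and $\gamma$ vanish by (12), and we obtain
$$\langle(1-x^2)\xi\xi''\rangle=-\delta\langle x'\xi'\rangle.\tag{14}$$

Suppose that one determinant vanishes along a sequence $\varepsilon\to0$. Choose solutions with $\|X\|=1$, and pass to a subsequence on which $X$ converges. By Lemma 1 and continuous dependence, $x\to2\cos\tau$ and $\xi$ converges in $C^2$ on bounded intervals. The limit is $2\pi$-periodic and satisfies (12)–(14), the fifth equation, and
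$$\xi''+\xi=-2\beta\cos\tau+2\gamma\sin3\tau.$$
Periodicity forces $\beta=0$. The first equation in (12) then gives $\xi=\alpha\cos\tau-\frac\gamma4\sin3\tau$ for some $\alpha$.

Since $xx'^2=2\cos\tau-2\cos3\tau$, equation (13) reads $\alpha=-\delta$. Since $\langle x\xi\rangle=\alpha$, either choice of the fifth equation gives $\alpha=\delta=0$. Equation (14) now reads $9\gamma^2/32=0$. Hence the limit of $X$ is zero, a contradiction. □

**Lemma 5.** *Let $\varepsilon\notin\mathcal D$. There is a nonzero quadratic form $Q$, depending only on $a,b,c$, such that, for fixed $k,\mu>0$ and small $\lambda>0$, system (8) has a real Floquet exponent*
$$\sigma(\lambda)=\mu\,Q(k,\mu)\,\lambda^3+O(\lambda^4).$$

*Proof:* We seek a solution of the form $\exp(\lambda\nu t)\,\mathrm{col}(e,\bar\theta+\lambda\psi)$, where $e$ and $\psi$ are $P$-periodic and $\bar\theta\in\mathbb R^3$ and $\nu\in\mathbb R$ are constant. With $\ell=\mathrm{col}(-1,1,0)$, it suffices to solve
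$$\begin{aligned}
&\dot e-Ae-\phi\bar\theta+\lambda[(k+\nu)e-\phi\psi]=0,\\
&\dot\psi+\nu(\bar\theta+\lambda\psi)+\mu\phi^Te=0,\\
&\langle\psi\rangle=0,\qquad\ell^T\bar\theta=a+b.
\end{aligned}\tag{15}$$
By Lemma 3, $-\phi^Te^0$ has a periodic primitive $\psi^0$ of mean zero. Thus $(e,\psi,\bar\theta,\nu)=(e^0,\mu\psi^0,\theta^0,0)$ solves (15) at $\lambda=0$.

Regard (15) as an equation for a smooth map from $C^1_P(\mathbb R^5)\times\mathbb R^4$ to $C^0_P(\mathbb R^5)\times\mathbb R^4$, where the subscript means $P$-periodic. Its derivative at this solution is a compact perturbation of $(d/dt)\oplus I_4$, so it is Fredholm of index zero. An element $(e,\psi,\bar\theta,\nu)$ of its kernel satisfies
$$\dot e=Ae+\phi\bar\theta,\qquad\nu\theta^0+\mu\langle\phi^Te\rangle=0,\qquad\ell^T\bar\theta=0.$$
Averaging the middle line of (10) with $\lambda=0$ gives
$$\ell^T\langle\phi^Te\rangle=-\langle v_2e_1+v_1e_2\rangle=0.$$
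Since $\ell^T\theta^0=a+b\neq0$, it follows that $\nu=0$ and $\langle\phi^Te\rangle=0$. Lemma 4 and $\ell^T\bar\theta=0$ give $(e,\bar\theta)=0$. Then $\psi$ is constant with mean zero, so $\psi=0$.

The derivative is therefore invertible, and the implicit function theorem gives a solution of (15) that is smooth in $\lambda$. Write $e=e^0+\lambda e^1+O(\lambda^2)$, $\bar\theta=\theta^0+\lambda\theta^1+O(\lambda^2)$ and $\sigma=\lambda\nu$.

On the corresponding solution of (8), $Y=\exp(\sigma t)\bar Y$, where $\bar Y=a+b+O(\lambda)$ is periodic. Multiply (9) by $\exp(-\sigma t)$ and average. Because $e^0_1=0$, we obtain
$$\sigma=\frac{\mu\lambda^3}{a(a+b)}\Big\langle\Big(kv_1-\frac{\mu}{2a}v_1^2v_2\Big)e^1_1\Big\rangle+O(\lambda^4).\tag{16}$$

It remains to identify the coefficient. By (16), $\nu=O(\lambda^2)$. Differentiating (15) at $\lambda=0$ therefore gives
$$\dot e^1=Ae^1+\phi\theta^1-ke^0+\mu\phi\psi^0,\qquad\langle\phi^Te^1\rangle=0,\qquad\ell^T\theta^1=0.$$
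By Lemma 4, this linear problem has at most one periodic solution. It has one for all positive $k,\mu$, and hence by linearity for all real $k,\mu$. Thus $e^1$ is linear in $(k,\mu)$, and the mean in (16) is a quadratic form. Its coefficient of $k^2$ is $\langle v_1e^1_1\rangle$ evaluated at $(k,\mu)=(1,0)$. This is nonzero by Lemma 4 with $d=1$. □

**Theorem 1.** *Consider the Van der Pol leader (7) on its limit cycle, and the observer (3) with identically tuned followers. There are constants $C,\lambda_0>0$, depending only on $a,b,c,k,\mu$, such that the following holds on every graph. Suppose that the observer has local rate $r$ with overshoot $M$.*

1. *We have $r\le CM\lambda_1^2$.*
2. *If $c/\sqrt{ab}\notin\mathcal D$ and $\lambda_1\le\lambda_0$, then, however large $M$ is,*
$$r\le C\lambda_1^3.$$

*Proof:* Scale the initial error in (4) by $s$, divide by $s$, and let $s\to0$. By differentiable dependence on initial conditions, (4) holds for (5) with $K=kI_N$. It therefore holds for (8) with $\lambda=\lambda_1$.

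**1):** Take $e(0)=0$ and $\theta(0)=\mathrm{col}(0,1,0)$. Then $Y(0)=1$ and $Y(t)\to0$. Integrating (9) gives
$$1\le C\lambda_1^2\int_0^\infty|e_1|\,dt\le C\lambda_1^2M/r.$$

**2):** Apply (4) to the Floquet solution of Lemma 5 at the times $jP$, and let $j\to\infty$. This gives $r\le-\sigma(\lambda_1)\le C\lambda_1^3$. □

**Remark 2.** Since $Q\ne0$, the exponent $\sigma$ has exact order $\lambda^3$ for all but at most two ratios $k/\mu$. So, apart from those ratios, no further cancellation occurs in this mode. We make no claim about the other Floquet exponents. We have also not shown that $\mathcal D$ is empty. For a prescribed value such as $a=b=c=1$, only part 1 is unconditional.

## 4. Accumulated error for one-sided Lipschitz leaders

Theorem 1 concerns small errors, for which the gains hardly move. We now follow the nonlinear observer through its whole transient. In this section, $\|\dot v\|\le\bar p$ and there is $L>0$ such that
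$$(x-y)^T[p(x,\omega)-p(y,\omega)]\le L\|x-y\|^2\quad\text{for all }x,y\in\mathbb R^m.\tag{17}$$
The functions $\rho_i$ and the initial gains may differ between followers.

### 4.1. An upper bound

We use two variants of the Lyapunov function of Wang et al. (2024):
$$\begin{aligned}
U&=\tfrac12\big[\tilde v^T(H\otimes I_m)\tilde v+\mu^{-1}\|\tilde\omega\|^2+\|\hat\kappa\|^2\big],\\
W&=\tfrac12\big[\tilde v^T(H\otimes I_m)\tilde v+\mu^{-1}\|\hat\omega\|^2+\|\hat\kappa\|^2\big].
\end{aligned}$$
Note that $U\le2W+N\|\omega\|^2/\mu$. Since $\rho_i\ge1$ and $\hat\kappa_i(0)>0$,
$$\int_0^t\|z\|^2ds\le\mathbf 1_N^T\hat\kappa(t)\le\sqrt N\,\|\hat\kappa(t)\|.\tag{18}$$

**Lemma 6.** *Every solution of (3) exists for all $t\ge0$ and satisfies*
$$\dot U\le L\,\tilde v^T(H\otimes I_m)\tilde v,\tag{19}$$
$$W(t)\le2W(0)+4N(\bar p^2t)^{2/3}.\tag{20}$$

*Proof:* Differentiating along (3) gives
$$\dot U=-\sum_iz_i^T[p(\hat v_i,\omega)-p(v,\omega)],\qquad\dot W=\sum_iz_i^T\dot v.$$
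By (1), the first expression equals
$$\sum_{\text{links }\{i,j\}}(\hat v_i-\hat v_j)^T[p(\hat v_i,\omega)-p(\hat v_j,\omega)],$$
so (17) gives (19). By Cauchy–Schwarz and (18), the second gives
$$W(t)\le W(0)+\bar p\sqrt{Nt}\,\big(2NW(t)\big)^{1/4}.$$
If $W(t)>2W(0)$, the last term exceeds $W(t)/2$, and so $W(t)<2^{5/3}N(\bar p^2t)^{2/3}$. This proves (20), which also excludes finite escape. □

**Theorem 2.** *Under (17), every solution of (3) is bounded, $\hat\kappa$ has a finite limit $\kappa^\infty$, $\tilde v\to0$, and $\phi(v)\tilde\omega_i\to0$. Moreover,*
$$J(0)\le2L\lambda_1^{-3}+\sqrt{2U(0)/N}\;\lambda_1^{-2}.$$

*Proof:* We have $\tilde v^T(H\otimes I_m)\tilde v\le\|z\|^2/\lambda_1$. By (18) and (19),
$$\tfrac12\|\hat\kappa(t)\|^2\le U(t)\le U(0)+L\lambda_1^{-1}\sqrt N\,\|\hat\kappa(t)\|.$$
Hence $\|\hat\kappa\|\le2L\lambda_1^{-1}\sqrt N+\sqrt{2U(0)}$, and $U$ is bounded. The bound on $J(0)$ follows from (18) and $\|\tilde v\|\le\|z\|/\lambda_1$.

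The gains are nondecreasing, so they converge. Boundedness of the solution makes $\dot{\tilde v}$ and $\ddot{\tilde v}$ bounded. Barbalat's lemma gives $\tilde v\to0$ and then $\dot{\tilde v}\to0$. The first equation in (3) now gives $\phi(v)\tilde\omega_i\to0$. □

### 4.2. A leader that learning destabilizes

Let $v=\mathrm{col}(w,v_3)$ with $w\in\mathbb R^2$, and let $S$ be the rotation of $\mathbb R^2$ by $\pi/2$. Define
$$\phi(v)=\begin{bmatrix}Sw-qw&w+qSw\\f&0\end{bmatrix},\qquad
\begin{aligned}q&=\|v\|^2-3v_3+1,\\f&=(5-\|v\|^2)v_3-3\|w\|^2.\end{aligned}\tag{21}$$
This is a cubic $3\times2$ regressor with $\phi(0)=0$. In polar coordinates $(R,\varphi)$ for $w$, the leader is
$$\dot R=(\omega_2-\omega_1q)R,\qquad\dot v_3=\omega_1f,\qquad\dot\varphi=\omega_1+\omega_2q.$$
The first two equations do not involve $\varphi$. For $\omega=\mathrm{col}(1,0)$ they have the equilibrium $(R,v_3)=(1,1)$, with the Hurwitz Jacobian
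$$B=\begin{bmatrix}-2&1\\-8&1\end{bmatrix}.$$

Choose an open neighborhood $\mathbb W$ of $\mathrm{col}(1,0)$ on which $|\omega_2|<\omega_1$, this equilibrium persists with $R>0$, its Jacobian $B$ is Hurwitz, and $s_*:=B_{22}>0$. For $\omega\in\mathbb W$, the equilibrium corresponds to an exponentially stable circular limit cycle. On this cycle $f=0$ and $q=\omega_2/\omega_1$, so
$$\phi^T\phi=\chi I_2,\qquad\chi=R^2(1+q^2)>0.\tag{22}$$
Thus both parameters are excited at every instant.

This leader satisfies our assumptions. The cubic part of $p$ is $\|v\|^2(-\omega_1v+\omega_2v^\perp)$, where $v^\perp=\mathrm{col}(Sw,0)$ is orthogonal to $v$ and $\|v^\perp\|\le\|v\|$. On a unit vector $y$, the quadratic form of its Jacobian is
$$-\omega_1\|v\|^2-2\omega_1(y^Tv)^2+2\omega_2(y^Tv)(y^Tv^\perp)\le-(\omega_1-|\omega_2|)\|v\|^2.$$
The rest of the Jacobian grows at most linearly, so (17) holds. Also $v^Tp=-\omega_1\|v\|^4+O(\|v\|^3)$ at infinity, so trajectories starting in a compact set stay in a compact set.

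**Lemma 7.** *Let $\omega\in\mathbb W$, and let the leader (21) move on this limit cycle. Let $K$ be any positive diagonal matrix with $\lambda_{\min}(KH)<s_*$. Then, for every $\mu>0$, system (5) has a Floquet multiplier of modulus greater than one.*

*Proof:* Let $n(t)=\mathrm{col}(w/R,0)$. On the cycle, $u=\phi^Tn=R\,\mathrm{col}(-q,1)$ is constant and $\phi u=\chi n$. For follower $i$, let $x_i=n^T\mathbf e_i$, let $y_i$ be the third component of $\mathbf e_i$, and let $\zeta_i=u^T\boldsymbol\theta_i$. The first two are the variations of $R$ and $v_3$. Hence (5) gives the closed time-invariant system
$$\begin{aligned}
\dot x&=(B_{11}I_N-KH)x+B_{12}y+\zeta,\\
\dot y&=B_{21}x+(B_{22}I_N-KH)y,\\
\dot\zeta&=-\mu\chi Hx.
\end{aligned}\tag{23}$$

Put
$$g(s)=\frac{s-s_*}{\det(sI_2-B)}.$$
The denominator is positive for $s\ge0$. The matrix $KH$ is similar to the positive definite matrix $\Lambda=H^{1/2}KH^{1/2}$. For a solution proportional to $\exp(\sigma t)$ with $\sigma\ge0$, the first two equations determine $x$ and $y$ uniquely from $\zeta$, with $x=g(\sigma I_N+KH)\zeta$. The third equation becomes $\Delta(\sigma)\zeta=0$, where
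$$\Delta(\sigma)=\sigma I_N+\mu\chi\,H^{1/2}g(\sigma I_N+\Lambda)H^{1/2}.$$

This matrix is symmetric, although $K$ and $H$ need not commute. It is positive definite at $\sigma=s_*$. At $\sigma=0$ it has a negative eigenvalue, because $g(\lambda_{\min}(\Lambda))<0$. It is therefore singular at some $\sigma\in(0,s_*)$, and (23) has an exponentially growing solution. The map $(\mathbf e,\boldsymbol\theta)\mapsto(x,y,\zeta)$ is onto and uniformly bounded in $t$, so (5) has such a solution too. □

### 4.3. The lower bound

**Theorem 3.** *Let $\omega\in\mathbb W$, and let the leader (21) move on the limit cycle of Section 4.2. Take any graph, any $\mu>0$, and any smooth $\rho_i\ge1$. Put*
$$\eta=\frac{s_*h}{\max_i\rho_i(0)}.$$
*Every solution of (3) satisfies $\tilde v\to0$ and $\tilde\omega\to0$. For almost every initial condition of the observer with positive gains, the following hold.*

1. *The limit gains satisfy $\mathbf 1_N^T\kappa^\infty\ge N\eta$.*
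2. *If $4W(0)/N+\|\omega\|^2/\mu\le\eta^2/8$, then*
$$J(T)\ge\frac{\eta^3}{16L^2}\qquad\text{for}\quad T=\frac{\eta^3}{512\,\bar p^2}.$$

*Proof:* Convergence follows from Theorem 2 and (22).

**1):** We use the covering argument of Panageas and Piliouras (2017) for non-isolated unstable equilibria. Let $\Psi$ be the period map of the error system on the set where all gains are positive. It is a diffeomorphism onto its image, and it fixes every point $(0,0,\kappa)$. Call such a point *deficient* if $\lambda_{\min}(KH)<s_*$.

By Lemmas 2 and 7, each deficient point has a neighborhood in which the points that stay forever form a null set. Countably many of these neighborhoods cover all deficient points. If an orbit converges to a deficient point, then one of its iterates lies in one of these countably many null sets. Preimages of null sets under $\Psi$ are null. Hence, for almost every initial condition, the limit $(0,0,\kappa^\infty)$ is not deficient.

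For such a limit, $H^{1/2}KH^{1/2}\ge s_*I_N$, which means that $K\ge s_*H^{-1}$. Evaluating both quadratic forms at $\mathbf 1_N$ proves part 1.

**2):** Part 1 gives $\|\kappa^\infty\|\ge\sqrt N\eta$. By (20), the hypothesis, and the choice of $T$,
$$U(T)\le4W(0)+\frac{N\|\omega\|^2}{\mu}+8N(\bar p^2T)^{2/3}\le\frac{N\eta^2}{4}\le\frac{\|\kappa^\infty\|^2}{4}.$$
On the other hand, $U(t)\to\|\kappa^\infty\|^2/2$. Integrating (19) from $T$, and using Cauchy–Schwarz and (18), we obtain
$$\frac{\|\kappa^\infty\|^2}{4}\le L\int_T^\infty\|\tilde v\|\|z\|\,dt\le L\big(NJ(T)\big)^{1/2}\big(\sqrt N\,\|\kappa^\infty\|\big)^{1/2}.$$
Therefore
$$J(T)\ge\frac{\|\kappa^\infty\|^3}{16L^2N^{3/2}}\ge\frac{\eta^3}{16L^2}.\qquad\square$$

**Remark 3.** The lower bound does not shrink with the initial error. It applies to followers that start arbitrarily close to the leader's true state and parameters. By Remark 1, the accumulated error would be arbitrarily small if the parameter estimates were held at their true values. The cost in Theorem 3 is thus caused by learning.

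**Remark 4.** The dynamic gain in (3) cannot be replaced by a constant independent of the graph, even for this stable leader. If the gains are frozen and $\lambda_{\min}(KH)<s_*$, then Lemmas 2 and 7 show, as above, that $(\tilde v,\tilde\omega)\to0$ only from a null set of initial conditions.

## 5. An example

Fix $\mu$ and a common function $\rho$. Consider a path of $N$ followers with the leader linked to one end. Then $(H^{-1})_{ij}=\min(i,j)$, and (2) gives
$$\frac{N^2}{3}\le\frac{(N+1)(2N+1)}{6}=h\le\frac1{\lambda_1}\le N^2.$$

Take first the Van der Pol leader, with $c/\sqrt{ab}\notin\mathcal D$ and a fixed common initial gain. With known parameters, every positive $r<kN^{-2}$ is a local rate, by Remark 1. With learning, Theorem 1 gives $r\le27CN^{-6}$ for all large $N$.

Take next the leader (21), and let the entries of the initial condition be bounded independently of $N$. Then $W(0)/N$ and $U(0)/N$ are bounded, while $\eta$ has order $N^2$. By Theorems 2 and 3, there are $c_1,c_2,c_3>0$ such that, for all large $N$ and almost every such initial condition,
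$$c_1N^6\le J(c_2N^6)\le J(0)\le c_3N^6.$$
On an arbitrary graph, such initial data give $U(0)=O(N^2)$ and $W(0)=O(N^2)$. Theorem 2 and (2) then give $J(0)=O(N^6)$ for every fixed leader satisfying (17). Hence the path and the leader (21) attain the worst possible order in this class.

Adding links between followers does not remove these effects. If only one follower is linked to the leader, then $1/\lambda_1\ge h\ge N$. Both lower bounds are then at least of order $N^3$, even when the followers form a complete graph.

## 6. Conclusion

The convergence theorem for the learning-based distributed observer cannot be strengthened to match the performance of followers that know the leader's parameters. For identically tuned followers and a Van der Pol leader with generic damping, the local time constant grows at least as the cube of the known-parameter one. For a cubic leader with a stable limit cycle, learning creates an instability, and the resulting accumulated error attains the worst-case order $N^6$ among one-sided Lipschitz leaders.

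These lower bounds concern the observer (3), and other learning laws may do better. It remains open whether $\mathcal D$ is empty, and whether the $O(N^6)$ bound on the accumulated error holds for persistently exciting leaders that violate (17).
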